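\documentclass[11pt,onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cPh}{\widehat{\mathcal{P}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Law}{\mathrm{Law}}
\DeclareMathOperator{\tp}{top}

\title{The Large-Population Limit of Persona-Trained Monte Carlo:\\
Bounded Influence, Endogenous Common Noise, and\\
an Error Budget Free of the Population Size}
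\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persona-Trained Monte Carlo (PTMC) simulates $K$ heterogeneous bots trading in a limit order book with price--time priority. We determine its limit as $K\to\infty$, which was posed as an open problem by Ishbulatov. Orders are sequenced at random on a fixed price grid, may have several sizes, and may be cancelled. Policies may depend arbitrarily on past quotes and on a bot's own fills.

If market orders have positive probability and the length of a trading step has a bounded density, the estimand converges at the optimal rate $K^{-1/2}$. For steps of fixed length it converges unless a macroscopic queue runs out exactly at a close, in which case convergence can fail. With small ticks the limit is random even when all external shocks are given: the best quotes never average out, and they act as a common noise on the whole population.

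The main tool is a bound on the influence of one order. An extra unit changes the top of the book for a bounded expected number of arrivals, over an infinite horizon and from any initial book. This gives a fluid limit for the matching engine with no recurrence assumption. For steps with a bounded density it also removes the factor $K$ from the PTMC error budget and shows that the variance due to persona draws is $O(1/K)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

PTMC estimates the law of a market outcome by letting $K$ bots trade for $T$ steps in a continuous double auction \citep{ish_framework}. The bots share one policy and differ in their personas, which are drawn from a distribution $\cP$. \citet{ish_theory} proves convergence in the number of runs at fixed $K$. He also bounds the effect of a policy error $\varepsilon$ and a misestimated persona law $\cPh$ by $2MKT(\varepsilon+L\,W_1(\cP,\cPh))$, where $M$ bounds the outcome and $L$ is a Lipschitz constant. This bound becomes empty as the population grows, and nothing in it relates a simulation with $K$ bots to a larger market. The first open problem of that paper asks what happens as $K\to\infty$ under price--time priority. We divide it into three questions.

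\emph{First, does the estimand converge, and to what?} The usual mean-field argument needs the dynamics to be continuous in the empirical distribution of the agents. A matching engine lacks this property. One unit can set the best bid, the best bid decides whether the next order trades, and every bot may react to the published quote. Section~\ref{sec:influence} supplies a substitute for continuity: the expected total time during which an extra unit affects the top of the book is bounded (Theorem~\ref{thm:influence}). Section~\ref{sec:fluid} deduces that the book follows a piecewise linear path, with error $O(\sqrt n)$ after $n$ orders (Theorem~\ref{thm:fluid}). Section~\ref{sec:limit} constructs the limit market and proves convergence to it. This is the main result, Theorem~\ref{thm:main}.

\emph{Second, does any randomness survive?} In many agent-based models the fluctuations of interest disappear in a large population. Here they persist. With small ticks, the closing mid-price has a nondegenerate limit law given the entire past and all external shocks (Theorem~\ref{thm:noise}). The bots become independent only after conditioning on the quotes. A crash triggered by a quote can therefore keep a probability strictly between zero and one in an infinite market without news.

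\emph{Third, must input errors grow with the population?} They need not. Theorem~\ref{thm:budget} bounds their effect by $MC^T(\varepsilon+L\,W_1(\cP,\cPh))$ for every $K$. Corollary~\ref{cor:budget} then bounds the error made when a simulation with $K$ bots stands in for any larger market.

\paragraph{Scope of the guarantees.}
\begin{itemize}
\item[(a)] \emph{The model.} \citet{ish_theory} leaves the matching map abstract and does not specify how a policy reads markets of different sizes. We sequence the orders of each step at random, and we let the policy read aggregate quantities per bot.
\item[(b)] \emph{What is sharp.} Section~\ref{sec:sharp} shows that the rate $K^{-1/2}$ and the exponential dependence of the budget on $T$ cannot be improved. It also shows that a condition on closing times is needed, and that the budget fails without market orders.
\item[(c)] \emph{What is not claimed.} The constants are large, and they grow with the price grid and the horizon. The theorems settle the dependence on $K$. They do not give practical numerical tolerances.
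\end{itemize}

\paragraph{What is new.} For unit orders, the fact that a one-unit discrepancy between two books stays a one-unit discrepancy is Lemma~3.1 of \citet{kelly}. Following such a discrepancy is the second-class-particle method \citep{liggett}. Averaging short queues while freezing long ones is also classical \citep{fayolle}. To our knowledge, the bound on the total visible lifetime of the discrepancy is new, as are Theorems~\ref{thm:fluid}--\ref{thm:budget}. The proofs use only standard probability, including the bounded-differences inequalities \citep{boucheron}.

\section{Related work}
\label{sec:related}

\paragraph{Scaling limits of order books.} \citet{horstpaulsen} and \citet{horstkreher} obtain deterministic ODE--PDE limits. In their scaling the tick vanishes, price-changing orders are rare, and the probabilities of price changes are given as inputs. \citet{gaodeng} also let the tick vanish and obtain a constant limiting price. \citet{guo} study the position of an order within the best queue. \citet{lachapelle} formulate a mean-field game for the two best queues. We keep the tick fixed, derive every price change from the matching rule, and follow the fills of each trader.

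\paragraph{The Stigler--Luckock model and matching queues.} With independent, identically distributed unit orders, our engine is the model of \citet{stigler} and \citet{luckock} on a finite grid. \citet{kelly} prove threshold and recurrence results for that model by fluid methods, and \citet{swart} characterizes positive recurrence in the presence of market orders. Both use Luckock's linear equations for the laws of the best quotes, which depend on orders having unit size. For priority matching queues, \citet{moyalperry} use nonexpansiveness and derive fluid limits driven by the stationary law of a fast chain. Theorem~\ref{thm:fluid} uses neither linear equations nor a stationary law. Its constant is uniform over order flows, including critical ones. We need this uniformity because the bots choose the flow.

\paragraph{Population size and common noise.} The disappearance of market fluctuations in large populations has been documented by \citet{egenter} and \citet{alfi}. It is what ordinary propagation of chaos \citep{sznitman} predicts. \citet{erny} and \citet{bally} show that a particle system can generate a Brownian common noise when its interactions are scaled by $K^{-1/2}$. Our common noise involves no such scaling. It comes from the few orders that stand at the top of the book.

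\section{Formal setup}
\label{sec:setup}

\subsection{The order book}

Prices are $1,\dots,d$, and order sizes are $1,\dots,m$. We write $|\cdot|$ for the $\ell^1$ norm, both of vectors and of signed measures on finite sets. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$, and put $e_0=e_{d+1}=0$. Define the closed cone
\[
\cB=\{x\in\R^d:\ \text{there are no } i<j \text{ with } x_i<0<x_j\}.
\]
A \emph{book} is an integer point $x\in\cB$. It has $x_i^+$ units bid and $x_i^-$ units offered at price $i$. Let $b_s(x)$ be the price of the $s$-th highest bid unit, or $0$ if there is none. Let $a_s(x)$ be the price of the $s$-th lowest ask unit, or $d+1$ if there is none. The \emph{top} of the book is
\[
\tp x=(b_1,\dots,b_m;\,a_1,\dots,a_m),
\]
an element of a finite set $\cQ$.

An \emph{order} $o$ is a hold, a buy $(s,y)$ of size $s$ with limit $y\in\{1,\dots,d+1\}$, or a sell $(s,y)$ with limit $y\in\{0,\dots,d\}$. Buys with limit $d+1$ and sells with limit $0$ are \emph{market orders}. An order trades against the best available units within its limit, at their prices, taking the oldest first at each price. The remainder rests at the limit price, or lapses in the case of a market order. Thus the book becomes $o(x)=x+\Delta(\tp x,o)$, where
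\begin{equation}
\Delta=\sum_{j\le s}e_{y\wedge a_j}\ \text{ for a buy},\qquad
\Delta=-\sum_{j\le s}e_{y\vee b_j}\ \text{ for a sell},\qquad
\Delta=0\ \text{ for a hold}.
\label{eq:delta}
\end{equation}
Fix $\delta>0$. A law on orders is \emph{admissible} if it gives probability at least $\delta$ to each of the $2m$ market orders.

\subsection{The simulator}

A population $\omega=(p^1,\dots,p^K)$ is drawn from $\cP^{\otimes K}$ on a compact persona space with norm $\|\cdot\|$. The \emph{shocks} $\zeta=(\xi_t,\tau_t)_{t\le T}$ are independent over $t$ and independent of all other randomness. Here $\xi_t$ is news, with values in a Polish space, and $\tau_t\in(0,1]$ is the length of step $t$. The book starts empty; an opening book can be built during the first steps.

Each bot keeps a \emph{record} $h_t^k$, initially empty. Let $\rho_t^K$ be the empirical law of the $K$ records. The \emph{public history} is $z^K_t=(\xi_s,\tau_s,q_s)_{s\le t}$, where $q_s$ is the top at the close of step $s$. Step $t$ runs as follows.
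\begin{enumerate}
\item The bots independently draw actions $(c,o)$ from $\pi_t(\cdot\mid p^k,h^k_{t-1},z^K_{t-1},\rho^K_{t-1})$. Here $o$ is an order, and $c$ names at most one of the bot's earlier orders. Whatever remains of each named order is cancelled.
\item The bots are ranked by an independent uniform permutation. Put $u_t^k=(\text{rank of }k)/K$. The orders with $u_t^k\le\tau_t$ reach the book one at a time, by rank. Units that rest receive the time stamp $t-1+u_t^k$.
\item The closing top $q_t$ is published. Each bot appends to its record its action, the top that its order met (if it reached the book), and the number of units still resting from each of its orders.
\end{enumerate}
If $\tau_t\equiv1$, every order reaches the book. This is a simulator in the sense of \citet{ish_theory}, with the permutation and $\tau_t$ included in the shock. For each $t$ there are finitely many possible records. A record determines the bot's inventory, cash and open orders. Hence depth, volume and turnover per bot, at each price and past step, are linear functions of $\rho_t^K$. The outcome of a run is $F_K=F(z_T^K,\rho_T^K)$. All policies and functionals are measurable.

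\begin{itemize}
\item[\textbf{(A1)}] \emph{(Lipschitz policy.)} $|\pi_t(\cdot\mid p,h,z,\rho)-\pi_t(\cdot\mid p',h,z,\rho')|\le L(\|p-p'\|+|\rho-\rho'|)$.
\item[\textbf{(A2)}] \emph{(Bounded functional.)} $|F|\le M$ and $|F(z,\rho)-F(z,\rho')|\le M|\rho-\rho'|$.
\item[\textbf{(A3)}] \emph{(Market orders.)} For all arguments of $\pi_t$, and conditionally on $c$, the hold and each market order have probability at least $\delta$.
\item[\textbf{(A4)}] \emph{(Diffuse close.)} Each $\tau_t$ has a density bounded by $D$.
\end{itemize}
A softmax over pairs $(c,o)$ with bounded Lipschitz logits satisfies (A1) and (A3). No regularity in $h$ or $z$ is required. In particular (A2) allows every bounded function of the path of closing quotes, such as a maximum drawdown or a crash indicator. Fixed step lengths are treated under condition (A4$'$) of Section~\ref{sec:limit}.

Constants $C$ may change from line to line. They depend only on $(d,m,\delta)$ and, from Section~\ref{sec:limit} on, on $L$ and (when (A4) is assumed) $D$. Constants $C_T$ may also depend on $T$.

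\section{Bounded influence: the lifetime of one extra unit}
\label{sec:influence}

Consider two books $x$ and $x'=x+e_i$ with $1\le i\le d$. We call $i$ the \emph{position} of the discrepancy. The discrepancy has \emph{bid type} if $x_i\ge0$, so that $x'$ has an extra bid. Otherwise it has \emph{ask type}, and $x$ has an extra ask. Reversing the prices and exchanging buys with sells interchanges the two types.

\begin{lemma}[Motion of a discrepancy]
\label{lem:motion}
Suppose the discrepancy has bid type, and write $b_s=b_s(x)$.
\begin{enumerate}
\item[(i)] The tops of $x$ and $x'$ differ if and only if $b_m<i$.
\item[(ii)] If $o$ is a sell $(s,y)$ with $y\le i$ and $b_s<i$, then $o(x')-o(x)=e_{y\vee b_s}$. The books become equal if $y=b_s=0$. Otherwise the new discrepancy has bid type if $y\le b_s$ and ask type if $y>b_s$.
\item[(iii)] Every other order preserves the position and the type.
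\end{enumerate}
Consequently, for any two books and any order, $|o(x)-o(x')|\le|x-x'|$, and $x\le x'$ implies $o(x)\le o(x')$ coordinatewise.
\end{lemma}

\begin{proof}
The books have the same asks, so a buy adds the same nonnegative vector to both. If $b_s\ge i$, their $s$ best bids have the same prices. If $b_s<i$, the list of these prices for $x'$ is obtained from the list for $x$ by replacing $b_s$ with $i$ and sorting. This proves (i).

By \eqref{eq:delta}, a sell $(s,y)$ leaves the difference equal to $e_i$ in the first case and turns it into $e_i-e_{y\vee i}+e_{y\vee b_s}$ in the second. If $y>i$, this is still $e_i$, and level $i$ is untouched. If $y\le b_s$, no unit of the order rests in $x$, so no coordinate becomes negative. If $y>b_s$, at least one unit rests, so $o(x)_y<0$. This proves (ii) and (iii).

Any two books are joined by a chain of $|x-x'|$ unit steps through books. First move each coordinate toward zero until it equals the median of $0,x_i,x_i'$. Then move it away from zero to $x_i'$. If $x\le x'$, all steps go upward. Applying (ii), (iii) and their mirror images along the chain proves the last statement.
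\end{proof}

\begin{theorem}[Bounded influence]
\label{thm:influence}
Let $(o_n)_{n\ge1}$ be orders adapted to a filtration $(\cF_n)$, such that each $\Law(o_n\mid\cF_{n-1})$ is admissible. Let $X_0$ be an $\cF_0$-measurable book and $X_n=o_n(X_{n-1})$. For any adapted sequence of books $(X_n')$, put
\[
R_n=|X_0'-X_0|+\sum_{j=1}^n|X_j'-o_j(X_{j-1}')|.
\]
Then, for every $n$,
\[
|X_n'-X_n|\le R_n,\qquad
\sum_{k=0}^n\Prob(\tp X_k\ne\tp X_k')\le H\,\E R_n,\qquad H=d\,\delta^{-d-1}.
\]
If all the conditional laws equal one fixed law, one may also take $H=d\,\delta^{-m-1}$.
\end{theorem}

\begin{proof}
\emph{Step 1: one unit.} Suppose the initial books differ by one unit and receive the same orders. Divide the time until they become equal into \emph{phases}, the maximal intervals on which the type is constant.

Consider a bid phase. Let $S_s(j)\in[\delta,1]$ be the conditional probability that the next order is a sell of size $s$ with limit at most $j$. In general put $\psi(j)=\delta^j$ and $\psi_*=\delta^d$. For a fixed law put $\psi(j)=\prod_{s\le m}S_s(0)/S_s(j)$ and $\psi_*=\delta^m$. In both cases
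\[
\psi(0)=1,\qquad \psi_*\le\psi\le1,\qquad S_s(j)\psi(j)\ge S_s(i)\psi(i)\quad(0\le j<i\le d).
\]
Define a process that equals $\psi(\text{position})$ during the phase. It is frozen at $1$ if the phase ends with equal books, and at $0$ if it ends with a change of type. By Lemma~\ref{lem:motion}, its conditional drift at position $i$ is
\[
\sum_{s:\,b_s<i}\big[S_s(b_s)\psi(b_s)-S_s(i)\psi(i)\big]\ge0 .
\]
It is therefore a submartingale in $[0,1]$ that starts at or above $\psi_*$. So, given the past at its start, the phase ends with a change of type with probability at most $1-\psi_*$. The same holds for ask phases. The expected number of phases is thus at most $1/\psi_*$.

Whenever the tops differ in a bid phase, the next order is a market sell of size $m$ with conditional probability at least $\delta$. By Lemma~\ref{lem:motion}, such an order lowers the position strictly or makes the books equal. The position never rises during a bid phase, so this happens at most $d$ times per phase. With the mirror argument for ask phases,
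\[
\delta\sum_{k\ge0}\Prob(\tp X_k\ne\tp X_k')\le d/\psi_* .
\]

\emph{Step 2: the general case.} Join $X_0$ to $X_0'$ by a chain of $R_0$ unit steps. For each $j\ge1$, join $o_j(X'_{j-1})$ to $X_j'$ by a chain of $R_j-R_{j-1}$ unit steps. Feed every book of the $j$-th chain with $o_{j+1},o_{j+2},\dots$. At time $k$, the chains numbered $0,\dots,k$ concatenate to a chain from $X_k$ to $X_k'$. Each link has length at most one, which gives the first bound. If the two ends have different tops, so do the ends of some link. Applying Step~1 to each link of the $j$-th chain, conditionally on $\cF_j$, gives the second bound.
\end{proof}

\begin{remark}[Why no recurrence is needed]
The two books need not ever become equal. The extra unit may sink into a long queue and return to the top much later, or never. Theorem~\ref{thm:influence} counts only the time during which it is visible, and the length of the queue plays no role in that count.
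\end{remark}

\section{Fluid limit: the matching engine under a long order stream}
\label{sec:fluid}

In this section the orders are independent with a common admissible law $\lambda$.

\subsection{Windows and velocities}

A \emph{window} is a pair $w=(l,r)$ with $0\le l<r\le d+1$. Its \emph{interior} consists of the levels $l<i<r$. The window $w(x)$ of $x\in\cB$ is formed by the highest level with $x_i>0$ and the lowest level with $x_i<0$, with defaults $0$ and $d+1$.

The \emph{$w$-book} has unlimited bids at the prices $i\le l$ and unlimited asks at the prices $i\ge r$. Over $n$ orders, $m(n+1)$ units per level behave as an unlimited supply, so Section~\ref{sec:influence} applies. The interior $Z_n$ evolves as an ordinary book on $r-l-1$ prices with an admissible order law. Indeed, sells with limit at most $l$ act on it as market orders, buys with limit at most $l$ act as holds, and symmetrically at $r$.

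Start with an empty interior. Let $\theta^w_n$ be the law of the top after $n$ orders, and let $Y_n^w\in\mathbb Z^d$ be the sum of the first $n$ increments \eqref{eq:delta}. Then $Z_n$ is the interior part of $Y_n^w$. By Lemma~\ref{lem:motion}, changing one order changes $Y_n^w$ by at most $2m$. The bounded-differences inequality therefore gives
\begin{equation}
\E|Y_n^w-\E Y_n^w|^4\le Cn^2 .
\label{eq:fourth}
\end{equation}

\begin{lemma}[Equilibrium in a window]
\label{lem:window}
\leavevmode
\begin{enumerate}
\item[(i)] The law of the top of the $w$-book converges to a limit $\kappa^w$, the same for every initial interior.
\item[(ii)] Almost surely $Y_n^w/n\to v^w:=\sum_{q,o}\kappa^w(q)\lambda(o)\Delta(q,o)$. Moreover $v_i^w\ge0$ for $i<l$ and $v_i^w\le0$ for $i>r$.
\item[(iii)] Let $l^*$ be the highest interior level with $v_i^w>0$, or $l$ if there is none. Let $r^*$ be the lowest interior level with $v_i^w<0$, or $r$ if there is none. Then $w^*=(l^*,r^*)$ is a window, $\kappa^{w^*}=\kappa^w$, and $v^{w^*}=v^w$.
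\item[(iv)] If $1\le l<r\le r'$, then $v_l^{(l,r)}\le v_l^{(l,r')}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\theta_k(x)$ be the law of the top after $k$ orders from interior $x$. Theorem~\ref{thm:influence} gives $\sum_k|\theta_k(x)-\theta_k(0)|\le2H|x|$. The Markov property gives $\theta^w_{k+j}=\E\,\theta_k(Z_j)$. Hence
\begin{equation}
\sum_{k\ge0}|\theta^w_{k+j}-\theta^w_k|\le2H\,\E|Z_j| .
\label{eq:shift}
\end{equation}
With $j=1$ this shows that $(\theta_k^w)$ is a Cauchy sequence. The first inequality shows that $\theta_k(x)$ has the same limit.

(ii) By (i), $\E Y_n^w/n\to v^w$. Now use \eqref{eq:fourth} and Borel--Cantelli. Only buys affect the levels below $l$, and only sells affect those above $r$.

(iii) The interior part of $v^w$ is a limit of rescaled books, so $l^*<r^*$. Let $A_N$ be the event that, at all times $n\ge N$, level $l^*$ holds at least $m$ bids if $l^*>l$, and level $r^*$ holds at least $m$ asks if $r^*<r$. By (ii), $\Prob(A_N)\to1$. Start a $w^*$-book at time $N$ from the current contents of the interior of $w^*$, and feed it the same orders. On $A_N$ the two books have equal tops from then on. By (i), $|\kappa^w-\kappa^{w^*}|\le2\Prob(A_N^c)\to0$.

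(iv) Use the same large number of units for every unlimited level. The initial $(l,r)$-book is then coordinatewise below the initial $(l,r')$-book, and they agree at $l$. By Lemma~\ref{lem:motion} the inequality persists. Now apply (ii).
\end{proof}

Call $w$ \emph{stable} if $v^w$ vanishes on its interior. By (iii), $w^*$ is always stable.

Given $x\in\cB$, move with velocity $v^{w(x)}$ until a nonzero coordinate reaches zero. Call this a \emph{depletion time}, and restart the rule from the current point. We write $\phi_u(x)$ for the resulting path, and put $\kappa_u(x)=\kappa^{w(\phi_u(x))}$.

\begin{lemma}[The fluid path]
\label{lem:path}
The path stays in $\cB$ and has at most $d$ depletion times, so it is defined for all $u\ge0$. Inside each linear piece its window is constant and stable. The function $u\mapsto\kappa_u(x)$ is right-continuous and changes only at depletion times. For $N>0$ we have $\phi_{Nu}(Nx)=N\phi_u(x)$.
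\end{lemma}

\begin{proof}
Consider a piece starting from a point with window $w$. Its velocity is $v^{w^*}$. This vector is nonnegative below $l^*$, zero in the interior of $w^*$, and nonpositive above $r^*$. It is positive at $l^*$ if $l^*>l$, and negative at $r^*$ if $r^*<r$. So the piece lies in $\cB$ and has window $w^*$ between its endpoints. Only its \emph{edges} $l^*$ and $r^*$ can be depleted.

Suppose the bid edge $l^*$ has positive velocity. If the piece ends, it ends with a window $(l^*,r')$ where $r'\ge r^*$. By Lemma~\ref{lem:window}(iv), level $l^*$ has positive velocity in the next piece. The next bid edge is either $l^*$ or a higher level, which has positive velocity by definition. By induction, no bid level is ever depleted again.

Until such a piece occurs, the bid edge never rises, and each depletion of bids lowers it. If $w(x)=(l,r)$, there are thus at most $l$ depletions of bids. By symmetry there are at most $d+1-r$ depletions of asks, and $l+d+1-r\le d$. The remaining claims follow from Lemma~\ref{lem:window}(iii) and the construction.
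\end{proof}

\subsection{The square-root error bound}

\begin{theorem}[Fluid limit, uniformly in the order law]
\label{thm:fluid}
Let $X_n=o_n(X_{n-1})$ start from a fixed book $X_0$. For every admissible $\lambda$, every $x\in\cB$ and every $n\ge1$,
\begin{equation}
\E|X_n-\phi_n(x)|+\sum_{k=0}^n\big|\Law(\tp X_k)-\kappa_k(x)\big|\;\le\;C\big(\sqrt n+|X_0-x|\big).
\label{eq:fluid}
\end{equation}
Moreover $\Var\big(\sum_{k\le n}f_k(\tp X_k)\big)\le Cn$ for all functions $f_k:\cQ\to[0,1]$.
\end{theorem}

\begin{proof}
We show that every stable window satisfies
\begin{equation}
\sum_{k=0}^n|\theta_k^w-\kappa^w|+\E\max_{k\le n}|Y_k^w-kv^w|\le C\sqrt n\qquad(n\ge1).
\label{eq:good}
\end{equation}
Step~1 derives \eqref{eq:fluid} from \eqref{eq:good}. Steps~2 and~3 prove \eqref{eq:good} by induction on the width $r-l$. The induction has at most $d+1$ stages, so the constant does not depend on $\lambda$.

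\emph{Step 1: tracking the path.} Assume \eqref{eq:good} for the windows of the pieces that meet $(0,n)$. Suppose first that $[0,n]$ lies in a single closed piece, with stable window $w=(l,r)$. Let $\bar x$ be $x$ rounded toward zero. Using the same orders as for $X$, put
\[
U_k=m+1+\Big\lceil\max_{j\le k}|Y_j^w-jv^w|\Big\rceil,\qquad X_k'=\bar x+Y_k^w+U_k(e_l-e_r).
\]
If $l\ge1$, then $x_l+kv_l^w\ge0$, so $X_k'$ has at least $m$ bids at $l$. Likewise it has at least $m$ asks at $r$ if $r\le d$. It is nonnegative below $l$, nonpositive above $r$, and equal to $Z_k$ in the interior. So $X_k'$ is a book, and its top is that of the $w$-book. It follows that
\[
X_k'-o_k(X_{k-1}')=(U_k-U_{k-1})(e_l-e_r).
\]
Thus Theorem~\ref{thm:influence} applies with $R_n\le|X_0-x|+d+2U_n$. Also $|X_n'-\phi_n(x)|\le d+3U_n$. Together with \eqref{eq:good}, this gives \eqref{eq:fluid}.

In general, apply this estimate conditionally on each of the at most $d+1$ pieces in turn, between its first and last integer times. At most $d$ steps are left over. Each costs a constant, because $X$ and $\phi$ move at speed at most $m$.

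\emph{Step 2: the interior of a stable window has size $O(\sqrt n)$.} Let $w$ be stable, and assume \eqref{eq:good} for narrower stable windows. If $r-l=1$ there is no interior. Otherwise regard the interior as a book on fewer prices. Its windows are the subwindows of $w$, and its velocities are the restrictions of theirs. In this step, $Z_k(x)$ denotes this book started from $x$, and $\phi$ denotes its fluid path.

Let $u_0\le\infty$ be the time at which $\phi_u(x)$ first reaches $0$. Before $u_0$, all pieces have windows narrower than $w$. Step~1 therefore gives
\begin{equation}
\E|Z_k(x)-\phi_k(x)|\le C\sqrt k\qquad(k\le u_0).
\label{eq:before}
\end{equation}
By Lemma~\ref{lem:motion}, $|Z_{Nk}(Nx)|\le N|x|+|Z_{Nk}(0)|$. By stability, $\E|Z_{Nk}(0)|=o(N)$. Applying \eqref{eq:before} to $Nx$ and letting $N\to\infty$, we find that $|\phi_k(x)|\le|x|$ for $k\le u_0$.

Put $\alpha_n=\max_{k\le n}\E|Z_k(0)|$, and let $k\le n$. If $k\le u_0$, then $\E|Z_k(x)|\le|x|+C\sqrt n$. If $k>u_0$, then $\E|Z_{\lfloor u_0\rfloor}(x)|\le C\sqrt n$. Comparison with an empty book started at time $\lfloor u_0\rfloor$ then gives $\E|Z_k(x)|\le\alpha_n+C\sqrt n$. In both cases
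\[
\E|Z_k(x)|\le\max(|x|,\alpha_n)+C\sqrt n .
\]
Apply this with $x=Z_n(0)$, using the Markov property. Since $|\E Z_n(0)|\le\alpha_n$, we have
\[
\max(|Z_n(0)|,\alpha_n)\le\alpha_n+|Z_n(0)-\E Z_n(0)|.
\]
So \eqref{eq:fourth} yields $\alpha_{2n}\le\alpha_n+C\sqrt n$. As $\alpha_1\le m$, summing over powers of two gives $\alpha_n\le C\sqrt n$.

\emph{Step 3: proof of \eqref{eq:good} for $w$.} Drop the superscript $w$, and put $\bar\theta_n=n^{-1}\sum_{k<n}\theta_k$. By \eqref{eq:shift} and Step~2,
\[
\sum_{k<n}|\theta_k-\bar\theta_n|\le\frac2n\sum_{j<n}\sum_{k\ge0}|\theta_{k+j}-\theta_k|\le C\sqrt n .
\]
The same bound at $2n$ gives $|\bar\theta_n-\bar\theta_{2n}|\le C/\sqrt n$. Summing along $n,2n,4n,\dots$ gives $|\bar\theta_n-\kappa|\le C/\sqrt n$. This bounds the first term of \eqref{eq:good}. It follows that $|\E Y_n-nv|\le C\sqrt n$, and then from \eqref{eq:fourth} that $\E|Y_n-nv|^4\le Cn^2$.

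For an integer interval $I$, let $Y(I)$ be the total increment of a $w$-book with empty interior that is fed the orders indexed by $I$. Put $\Xi(I)=|Y(I)-(\#I)v|$. Let $J$ be an interval that starts where $I$ ends, and split $Y(I)=Z+V$ into its interior and exterior parts. Lemma~\ref{lem:motion} gives $|Y(I\cup J)-V-Y(J)|\le|Z|$. Stability gives $\Xi(I)=|Z|+|V-(\#I)v|$. Hence
\[
\Xi(I\cup J)\le\Xi(I)+\Xi(J).
\]
Each $\{1,\dots,k\}$ is a union of consecutive dyadic intervals of distinct lengths. There are at most $n2^{-j}$ dyadic intervals of length $2^j$ in $\{1,\dots,n\}$. Bounding each maximum by a sum of fourth powers, we obtain
\[
\E\max_{k\le n}|Y_k-kv|\le\sum_{j:\,2^j\le n}\big(n2^{-j}\cdot C4^j\big)^{1/4}\le C\sqrt n .
\]

\emph{Step 4: the variance.} Changing $o_j$ changes $X_j$ by at most $2m$. By Theorem~\ref{thm:influence}, it changes the conditional expectation of $\sum_kf_k(\tp X_k)$ given $o_1,\dots,o_j$ by at most $2mH$. The Doob martingale of the sum thus has $n$ increments, each bounded by $2mH$.
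\end{proof}

\begin{corollary}[Dependence on the initial point]
\label{cor:lip}
For $x,x'\in\cB$, $\int_0^\infty|\kappa_u(x)-\kappa_u(x')|\,du\le2H|x-x'|$.
\end{corollary}

\begin{proof}
Round $Nx$ and $Nx'$ toward zero, and run both books for $\lfloor NS\rfloor$ orders. Apply Theorems~\ref{thm:influence} and~\ref{thm:fluid} and divide by $N$. Let $N\to\infty$, and then $S\to\infty$.
\end{proof}

\begin{remark}[Order frequencies do not determine the outcome]
Take $d=3$, unit orders, many bids at price $1$ and many asks at price $3$. Repeating the cycle (buy at $2$, sell at $2$, market buy, market sell) consumes both queues at a linear rate. Repeating (buy at $2$, market sell, sell at $2$, market buy) touches neither. So the limit depends on how orders are sequenced, and it cannot follow from a law of large numbers for order counts alone.
\end{remark}

\section{The mean-field limit}
\label{sec:limit}

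\subsection{Construction of the limit market}

Fix any sequence $z=(\xi_t,\tau_t,q_t)_{t\le T}$, and write $z_t$ for its first $t$ entries. We define a representative bot with persona $p\sim\cP$, record $h_t$, and ranks $u_1,\dots,u_t$. The law of $h_t$ is denoted by $\rho_t^z$. Step $t$ is as follows.
\begin{enumerate}
\item The bot draws $(c,o)$ from $\pi_t(\cdot\mid p,h_{t-1},z_{t-1},\rho^z_{t-1})$. Let $\lambda_t$ be the law of $o$, which is admissible by (A3). Let $x_t$ be the mean of the bot's signed vector of resting units after cancellation. The objects $\phi_u(x_t)$ and $\kappa_u(x_t)$ are computed with $\lambda=\lambda_t$.
\item The bot draws an independent uniform $u_t\in(0,1]$. If $u_t\le\tau_t$, its order meets a top drawn from $\kappa_{u_t}(x_t)$. This top determines its immediate trades. Any units that rest get the stamp $t-1+u_t$.
\item For each price $i$, let $n_i(\gamma)$ be the expected number of the bot's bid units at $i$, old or new, whose stamp exceeds $\gamma$. Let $\gamma_i$ be the least $\gamma\in[0,t]$ with $n_i(\gamma)\le\phi_{\tau_t}(x_t)_i^+$. The bids at $i$ with stamp above $\gamma_i$ survive, and the others are filled. Asks are treated in the same way, using $\phi_{\tau_t}(x_t)_i^-$.
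\end{enumerate}
Stamps have no atoms, so $n_i$ is continuous, and $n_i(t)=0$. Hence $\gamma_i$ exists. Bids survive only where $\phi_{\tau_t}(x_t)$ is positive, and asks only where it is negative. So $x_{t+1}\in\cB$, and the recursion is well defined. It is measurable in $z$, because each $\kappa^w$ is a pointwise limit of polynomials in $\lambda$.

The law $\nu_t^z:=\kappa_{\tau_t}(x_t)$ depends on $z$ only through $z_{t-1}$ and $\tau_t$. The \emph{limit market} is the random sequence $z^\infty$ obtained by drawing the shocks $(\xi_t,\tau_t)$ as before and then drawing
\begin{equation}
q_t\sim\nu_t^z .
\label{eq:quote}
\end{equation}
Put $F_\infty=F(z^\infty,\rho_T^{z^\infty})$. The following condition covers fixed step lengths such as $\tau_t\equiv1$.
\begin{itemize}
\item[\textbf{(A4$'$)}] \emph{(No depletion at a close.)} In the limit market, almost surely no $\tau_t$ is a depletion time of $u\mapsto\phi_u(x_t)$.
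\end{itemize}
There are at most $d$ depletion times in a step, and they are determined by $z_{t-1}$. Hence (A4) implies (A4$'$). By Fubini's theorem, (A4$'$) also holds for Lebesgue-almost every deterministic choice of $(\tau_1,\dots,\tau_T)$.

\subsection{Convergence}

\begin{lemma}[Random ranking]
\label{lem:urn}
Rank $K$ bots uniformly at random, and let $k(j)$ be the bot of rank $j$.
\begin{enumerate}
\item[(i)] Let $f^1,\dots,f^K\in[-1,1]$ have average $\bar f$. The conditional mean of $f^{k(j)}$ given $k(1),\dots,k(j-1)$ differs from $\bar f$ by at most $(K-j+1)^{-1/2}$ in $L^1$.
\item[(ii)] Suppose the bots carry fixed orders with empirical law $\lambda^K$, and let $o_j'$ be the order of $k(j)$. For any law $\lambda$ there are orders $o_j$, each with conditional law $\lambda$ given $(k(i),o_i)_{i<j}$, such that
\[
\Prob(o_j\ne o_j')\le|\lambda^K-\lambda|+C(K-j+1)^{-1/2}.
\]
\end{enumerate}
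\end{lemma}

\begin{proof}
The conditional mean in (i) is the average over a uniformly random set of $K-j+1$ bots. It has mean $\bar f$ and variance at most $1/(K-j+1)$. For (ii), given the past, draw $(o_j,o_j')$ from a maximal coupling of $\lambda$ and the empirical law of the remaining orders. Then choose $k(j)$ uniformly among the remaining bots that carry $o_j'$. Apply (i) to the indicator of each possible order.
\end{proof}

\begin{theorem}[Mean-field limit under price--time priority]
\label{thm:main}
Assume (A1)--(A3). Drive the simulator and the limit market by the same shocks $\zeta$, and put
\[
\mathrm{err}_K=\E\,\Big|\E[F_K\mid\omega,\zeta]-\E[F_\infty\mid\zeta]\Big|\;\ge\;\big|\E F_K-\E F_\infty\big| .
\]
\begin{enumerate}
\item[(i)] The population follows the law determined by the realized public history $z^K=z_T^K$:
\[
\E\big|\rho_T^K-\rho_T^{z^K}\big|\le C_T/\sqrt K.
\]
\item[(ii)] Under (A4), $\mathrm{err}_K\le C_TM/\sqrt K$ for every $K$.
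\item[(iii)] Under (A4$'$), $\mathrm{err}_K\to0$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $z$. In the \emph{forced simulator}, the step lengths are those of $z$, and the bots are shown $z_{t-1}$ whatever the book did. Let $Q_t$ be the closing top that this simulator actually produces. Steps~1--4 concern the forced simulator. A \emph{test function} has the form
\[
g(p,h)\prod_{s\le t}\mathbf 1\{u_s\in I_s\},
\]
where $g$ is measurable, $|g|\le1$, and the $I_s$ are intervals. We use the same term when $h$ includes part of the next entry of the record. Write $A\approx B$ if $\E|A-B|\le C_T/\sqrt K$, uniformly in $z$ and in the test function.

We prove by induction on $t$ that the average of each test function over the $K$ bots is $\approx$ its expectation for the representative bot. At $t=0$ this holds because the personas are independent. Assume it at $t-1$. There are finitely many records, so $\rho^K_{t-1}\approx\rho^z_{t-1}$.

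\emph{Step 1: actions.} Let $f$ be a test function of the old record, the old ranks and the new action. The actions are conditionally independent, so the average of $f$ is $\approx$ its conditional mean. By (A1) we may replace $\rho^K_{t-1}$ by $\rho^z_{t-1}$ in the policy. Integrating $f$ against the resulting policy gives a test function at time $t-1$. The claim therefore holds for $f$. In particular, the empirical law $\lambda^K$ of the orders and the book $X_0'$ after cancellations satisfy $\lambda^K\approx\lambda_t$ and $X_0'/K\approx x_t$.

\emph{Step 2: the book.} Let $\cG_t$ be the $\sigma$-field of everything that precedes the ranking in step $t$. Let $X_j'$ be the book after the orders of ranks $1,\dots,j$. We define it for all $j\le K$, although the step closes at $j=\lfloor K\tau_t\rfloor$.

Given $\cG_t$, take orders $o_j$ of law $\lambda_t$ from Lemma~\ref{lem:urn}(ii). Let $X_j$ be the book that they produce from $X_0=X_0'$. Then $R_K\le2m\,\#\{j:o_j\ne o_j'\}$, so $\E R_K\le C_T\sqrt K$. Apply Theorems~\ref{thm:influence} and~\ref{thm:fluid} conditionally on $\cG_t$, with $x=Kx_t$. We have $\kappa_j(Kx_t)=\kappa_{j/K}(x_t)$, and this function of $j/K$ has at most $d$ jumps. We obtain, for every interval $I\subset(0,1]$ and every $q\in\cQ$,
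\begin{gather}
X'_{\lfloor K\tau_t\rfloor}/K\approx\phi_{\tau_t}(x_t),\label{eq:depth}\\
\frac1K\sum_{j:\,j/K\in I}\mathbf 1\{\tp X'_{j-1}=q\}\approx\int_I\kappa_u(x_t)(q)\,du,\label{eq:occ}\\
\int_0^1\E\,\Big|\Law\big(\tp X'_{\lfloor Ku\rfloor}\,\big|\,\cG_t\big)-\kappa_u(x_t)\Big|\,du\le C_T/\sqrt K .\label{eq:local}
\end{gather}
The variance bound of Theorem~\ref{thm:fluid} is used for \eqref{eq:occ}.

\emph{Step 3: trades on arrival.} Let $f^k$ be the value at bot $k$ of a test function from Step~1, and let $\bar f$ be the average of these values. They are $\cG_t$-measurable. The indicator $\chi_j=\mathbf 1\{j/K\in I,\ \tp X'_{j-1}=q\}$ is determined by $\cG_t$ and $k(1),\dots,k(j-1)$. Subtracting from $f^{k(j)}\chi_j$ its conditional mean leaves bounded martingale differences. By Lemma~\ref{lem:urn}(i),
\[
\frac1K\sum_jf^{k(j)}\chi_j\;\approx\;\bar f\cdot\frac1K\sum_j\chi_j .
\]
By Step~1 and \eqref{eq:occ}, the right side is $\approx$ the representative bot's mean of $f$ multiplied by $\int_I\kappa_u(x_t)(q)\,du$. Take $I\subset(0,\tau_t]$, or take $I\subset(\tau_t,1]$ and sum over $q$. This proves the claim for test functions that also involve $u_t$ and the top met on arrival.

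\emph{Step 4: time priority.} Fix a price $i$. List, in order of arrival, all bid units that rest at $i$ at some moment of step $t$ after the cancellations. Let $N_i(\gamma)$ be the number whose stamp exceeds $\gamma$. The contribution of one bot to $N_i(\gamma)$ is a sum of at most $mt$ test functions from Step~3. Hence $N_i(\gamma)/K\approx n_i(\gamma)$ for each fixed $\gamma$.

The list contains all bids at $i$ in the closing book. Letting $K\to\infty$ and using \eqref{eq:depth} gives $n_i(0)\ge\phi_{\tau_t}(x_t)_i^+$. By continuity, $n_i(\gamma_i)=\phi_{\tau_t}(x_t)_i^+$.

By time priority, the units that survive form a final segment of the list. So do the units whose stamp exceeds $\gamma_i$. One segment therefore contains the other. Both lengths, divided by $K$, are $\approx\phi_{\tau_t}(x_t)_i^+$. So the two segments differ in at most $C_T\sqrt K$ units in expectation. The same holds at every price and for asks.

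Thus, apart from an expected number $C_T\sqrt K$ of bots, each new record is the one given by the threshold rule of the limit market. Split the range of each $u_s$ at the thresholds. A test function of that record then becomes a sum of at most $C_T$ test functions from Step~3. This completes the induction.

\emph{Step 5: restoring the feedback from quotes.} Fix $\zeta$ and $q=(q_1,\dots,q_T)$, and let $z$ be the sequence they form. Build the true and the forced simulator from the same randomness. The event that the true simulator publishes $q$ equals $\{Q_t=q_t\text{ for all }t\}$, and on this event the two runs coincide. Writing $\E^z$ for expectation in the forced simulator, we get
\begin{equation}
\E[F_K\mid\omega,\zeta]=\sum_{q\in\cQ^T}\E^z\Big[F(z,\rho_T^K)\prod_{t\le T}\mathbf 1\{Q_t=q_t\}\Bigm|\omega\Big].
\label{eq:forced}
\end{equation}
The same decomposition, with $\rho_T^K\approx\rho_T^z$, proves (i). By (A2), replacing $\rho_T^K$ by $\rho_T^z$ in \eqref{eq:forced} costs at most $C_TM/\sqrt K$ in $L^1$.

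It remains to compare $P_t:=\Prob^z(Q_s=q_s\text{ for }s\le t\mid\omega)$ with $\prod_{s\le t}\nu_s^z(q_s)$. Let $\cF_{t-1}\subset\cG_t$ be the history up to the close of step $t-1$, including $\omega$. Then
\begin{equation}
\E\big|P_t-P_{t-1}\nu_t^z(q_t)\big|\le\epsilon_t(z):=\E^z\big|\Law(Q_t\mid\cF_{t-1})-\nu_t^z\big| .
\label{eq:eps}
\end{equation}
The quantity $\epsilon_t(z)$ depends only on $z_{t-1}$ and $\tau_t$. By \eqref{eq:local} and Jensen's inequality, $\int_0^1\epsilon_t(z)\,d\tau_t\le C_T/\sqrt K$. Under (A4), its mean over the shocks is therefore at most $DC_T/\sqrt K$. Summing \eqref{eq:eps} over $t$ and $q$ proves (ii).

For (iii), Lemma~\ref{lem:fixed} in Appendix~\ref{app:fixed} shows that $\epsilon_t(z)\to0$ whenever $\tau_t$ is not a depletion time. By (A4$'$), for almost every $\zeta$ this holds for all $q$ and $t$ with $\prod_{s<t}\nu_s^z(q_s)>0$. By \eqref{eq:eps} and induction on $t$, $P_t\to\prod_{s\le t}\nu_s^z(q_s)$ in $L^1$. (If the product up to $t-1$ is zero, use $P_t\le P_{t-1}$ instead.) Dominated convergence in $\zeta$ finishes the proof.
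\end{proof}

\begin{remark}[Conditional propagation of chaos]
Given $z^K$ and $\rho_T^K$, the records of $n$ fixed bots are a sample without replacement from the population. By (i), their conditional law given $z^K$ is therefore asymptotic to $(\rho_T^{z^K})^{\otimes n}$. Under (A4), taking $F$ to depend only on $z$ in (ii) shows that the law of the whole path of closing quotes converges in total variation at rate $K^{-1/2}$.
\end{remark}

\subsection{The quotes remain random}

The draw \eqref{eq:quote} is a source of noise that is shared by all bots and is not among the inputs of the simulator. It is nondegenerate whenever limit orders are spread thinly over the grid.
\begin{itemize}
\item[\textbf{(A5)}] \emph{(Small ticks.)} For all arguments of $\pi_t$ and every price $1\le i\le d$, the expected number of units submitted as a buy with limit $i$ is positive and is less than the probability of a market sell. The same holds with buys and sells exchanged.
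\end{itemize}

\begin{theorem}[Endogenous common noise]
\label{thm:noise}
Assume (A1), (A3) and (A5). For every $z$ and $t$, the mid-price $(b_1+a_1)/2$ has positive variance under $\nu_t^z$. If also (A4$'$) holds and $F_K$ is the closing mid-price at step $T$, then
\[
\lim_{K\to\infty}\E\big[\Var(F_K\mid\omega,\zeta)\big]>0 .
\]
\end{theorem}

\begin{proof}
The strict inequalities of (A5) pass to the mixture $\lambda_t$. Suppose that some $\kappa^w$ is concentrated on $\{b_1=i,\ a_1=i+1\}$. At such a top, only buys with limit $i$ add to level $i$, and every market sell removes at least one unit from it. With the mirror argument, this gives
\begin{equation}
v_i^w<0\ \text{ if } i\ge1,\qquad v_{i+1}^w>0\ \text{ if } i+1\le d .
\label{eq:tight}
\end{equation}

The window of the limit book starts with width $d+1\ge2$. Cancellations and depletions cannot narrow it. If passing from $w$ to $w^*$ reduced the width to one, a new edge would have $v^{w^*}_{l^*}>0$ or $v^{w^*}_{r^*}<0$. This contradicts \eqref{eq:tight}. Hence $\nu_t^z=\kappa^w$ for a stable window $w$ of width at least two.

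Suppose the mid-price is constant under $\kappa^w$. By Lemma~\ref{lem:window}(i), the probability that the $n$-th order changes the mid-price of the $w$-book then tends to zero. But whenever $a_1-b_1\ge2$, a buy with limit $b_1+1$ changes it, and such a buy has positive probability. So $a_1-b_1=1$ almost surely under $\kappa^w$, and $(b_1,a_1)=(i,i+1)$ for a single $i$. One of $i$ and $i+1$ is interior to $w$, so \eqref{eq:tight} contradicts stability.

For the last claim, apply Theorem~\ref{thm:main}(iii) to $F$ and $F^2$. The limit equals $\E[\Var(F_\infty\mid\zeta)]$, which is positive by the first claim.
\end{proof}

\begin{remark}[A run with no external cause]
Take $d=m=1$ and no limit sells. In the first step, let limit buys have probability $\alpha>0$ and market sells probability $\beta>\alpha$. The bid queue is a birth--death chain, and it is empty at the close with limiting probability $1-\alpha/\beta$. Suppose the bots sell heavily after seeing an empty bid side. Then a market-wide wave of selling occurs with limiting probability $1-\alpha/\beta$. The depth per bot tends to zero whether or not the wave is triggered, so a limit equation for depth alone cannot describe this market.
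\end{remark}

\section{Stability: an error budget without the factor $K$}
\label{sec:budget}

As in \citet{ish_theory}, let $\mu(\omega)=\E[F_K\mid\omega]$, and let $\sigma_P^2=\Var(\mu(\omega))$ be the variance due to persona draws. We write $W_1$ for the Wasserstein distance with cost $\|\cdot\|$.

\begin{theorem}[Stability, uniformly in the population size]
\label{thm:budget}
Assume (A1)--(A4). Let a second simulator use a persona law $\cPh$ and any policy $\hat\pi$ with $|\hat\pi_t-\pi_t|\le\varepsilon$ at all arguments. Denote its outcome by $\hat F_K$. Then, for every $K$,
\[
\big|\E F_K-\E\hat F_K\big|\le MC^T\big(\varepsilon+L\,W_1(\cP,\cPh)\big),
\qquad
\sigma_P^2\le M^2C^{2T}/K .
\]
\end{theorem}

\begin{proof}
Fix populations $\omega$ and $\hat\omega$, and put $\eta=\varepsilon+K^{-1}\sum_k\min(2,L\|p^k-\hat p^k\|)$. We show that
\begin{equation}
|\mu(\omega)-\hat\mu(\hat\omega)|\le MC^T\eta .
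\label{eq:pop}
\end{equation}
The first claim follows by drawing the pairs $(p^k,\hat p^k)$ independently from an optimal coupling. For the second, take $\hat\pi=\pi$. Changing one persona then changes $\mu$ by at most $2MC^T/K$, and the bounded-differences bound on the variance applies.

Run both simulators with the same shocks and rankings. Label each unit by its step, owner, side, price and position within its order. Both books give time priority to labelled units in the same way. Let $A_t$ be the event that the published tops agree through step $t$. Let $B_t$ be the number of bots whose records differ, plus the number of labelled units that rest in exactly one of the two closing books. In Steps~1--3 we condition on the past, work on $A_{t-1}$, and write $B=B_{t-1}$.

\emph{Step 1: actions.} Independently for each bot, first couple the two cancellations maximally. Then couple maximally the two conditional laws of the order. If the action laws are $\pi$ and $\hat\pi$, the actions differ with probability at most
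\[
\tfrac12|\pi-\hat\pi|+\sum_c\min\big(\pi(c),\hat\pi(c)\big)\,\tfrac12\big|\pi(\cdot\mid c)-\hat\pi(\cdot\mid c)\big|\le\tfrac32|\pi-\hat\pi| .
\]
Indeed, if $\pi(c)\le\hat\pi(c)$, the term indexed by $c$ is at most $\sum_o(\hat\pi(c,o)-\pi(c,o))^+$, and symmetrically otherwise. Let $S$ be the number of bots whose old records or new actions differ. The two empirical laws of records are within $2B/K$ of each other. So (A1) gives $\E S\le C(B+K\eta)$.

\emph{Step 2: tops.} After cancellation, the two sets of resting units differ in at most $B+2mS$ elements. Condition on the ranking and on all cancellations, and reveal the pairs of orders by rank, up to rank $K$. By (A3), the orders of the first simulator have admissible conditional laws. Theorem~\ref{thm:influence} applies, with $R_K\le B+4mS$. Let $G$ be the number of $j\in\{0,\dots,K\}$ such that the tops differ after $j$ orders. Then $\E G\le C(B+K\eta)$.

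The closing index $\lfloor K\tau_t\rfloor$ is independent of these books. By (A4), it takes each value with probability at most $D/K$. So the published tops differ with probability at most $D\,\E G/K$.

\emph{Step 3: fills.} Consider the units that rest at some moment of the step after the cancellations. Equal orders that meet equal tops leave the same units resting. So the two sets of such units differ in at most $B+4mS+2mG$ elements.

At each price and on each side, the survivors are the last $n$ units of the corresponding list in one book and the last $\hat n$ in the other. Inserting or deleting one element of a list changes the set of its last $n$ elements by at most two elements. Also, the sum of $|n-\hat n|$ over prices and sides is the distance between the closing books, which is at most $R_K$. Hence the two sets of survivors differ in at most $R_K+2(B+4mS+2mG)$ units.

A bot's new records can differ only if it is counted in $S$, or met different tops, or owns one of those units. Therefore $\E B_t\le C(B+K\eta)$.

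\emph{Step 4: iteration.} Put $\beta_t=\Prob(A_t^c)+\E[B_t\mathbf 1_{A_t}]/K$. Steps~2 and~3 give $\beta_t\le C(\beta_{t-1}+\eta)$, and $\beta_0=0$. By (A2), the left side of \eqref{eq:pop} is at most $2M\beta_T$. This proves \eqref{eq:pop} after enlarging $C$.
\end{proof}

\begin{corollary}[A small simulation as a substitute for a large market]
\label{cor:budget}
In the setting of Theorem~\ref{thm:budget}, let $\hat\mu_N$ be the average of $N$ independent runs with $K$ bots and inputs $(\cPh,\hat\pi)$. For every $K'$ with $K\le K'\le\infty$,
\[
\E\big|\hat\mu_N-\E F_{K'}\big|\le M\Big(\frac1{\sqrt N}+\frac{C_T}{\sqrt K}+C^T\varepsilon+C^TL\,W_1(\cP,\cPh)\Big).
\]
\end{corollary}

\begin{proof}
The sampling error is at most $M/\sqrt N$. Theorem~\ref{thm:budget} changes the inputs at size $K$. Theorem~\ref{thm:main}(ii), applied to $K$ and to $K'$, changes the size.
\end{proof}

\begin{remark}[What $\sigma_P^2$ measures]
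\citet{ish_theory} proposes $\sigma_P^2$ as a measure of whether personas matter, in reply to \citet{gode}. Under (A1)--(A4) it is $O(1/K)$ even when $\E F_\infty$ depends strongly on $\cP$. In the setting of Theorem~\ref{thm:noise}, the within-run variance meanwhile stays bounded away from zero. A small ratio of the two is thus a consequence of a large population. To learn whether personas matter, one has to vary $\cP$.
\end{remark}

\section{Sharpness: what cannot be improved}
\label{sec:sharp}

\begin{proposition}[Four counterexamples]
\label{prop:sharp}
Each of the following occurs with $d=m=1$, one persona, and no cancellations or news.
\begin{enumerate}
\item[(i)] Under (A1)--(A4), $|\E F_K-\E F_\infty|$ can have exact order $K^{-1/2}$.
\item[(ii)] Under (A1)--(A3) with $\tau_t\equiv1$, $\E F_K$ can fail to converge. An arbitrarily small change of policy can also change $\lim_K\E F_K$ from $0$ to $1$.
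\item[(iii)] Under (A1), (A2) and (A4), without market orders, an arbitrarily small change of policy can change $\lim_K\E F_K$ from $\frac12$ to $1$.
\item[(iv)] The factor $C^T$ in the first bound of Theorem~\ref{thm:budget} cannot be made subexponential in $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i) and (ii) there are no limit sells. Probability not otherwise assigned is split equally between holds and market buys, neither of which changes the book.

(i) Let $T=1$ and let $\tau_1$ be uniform. Give limit buys and market sells probability $\frac14$ each, and let $F$ be the closing depth per bot. The queue is a centered random walk reflected at zero. So $\E F_K$ has order $K^{-1/2}$, and $F_\infty=0$.

(ii) Let $T=2$, and let $F$ indicate that the final book contains a bid. In step~1, give limit buys probability $\frac12$ and market sells probability $\frac14$. The closing depth per bot is $\frac14+y$, where $\sqrt K\,y$ converges in law to a nondegenerate centered Gaussian $W$. In step~2, use no limit orders and give market sells probability $\frac14+g(y)$, where $g$ is Lipschitz and $|g|\le\frac18$. Then
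\[
\E F_K=\Prob\Big(\mathrm{Bin}\big(K,\tfrac14+g(y)\big)<K\big(\tfrac14+y\big)\Big).
\]
For $g\equiv\varepsilon$ this tends to $0$, and for $g\equiv-\varepsilon$ it tends to $1$.

Now take $g(y)=|y|\sin\log\log(1/|y|)$ near $0$. This function is Lipschitz. Put $s_K=\sin\log\log\sqrt K$. Then $\sqrt K\,g(y)-s_K\sqrt K\,|y|\to0$ in probability. Along any subsequence with $s_K\to s$, the central limit theorem gives
\[
\E F_K\to\Prob\big(W-W'>s|W|\big),
\]
where $W'$ is a nondegenerate centered Gaussian independent of $W$. The right side is strictly decreasing in $s$, and every $s\in[-1,1]$ is a limit point of $(s_K)$.

(iii) Let $T=1$ and let $\tau_1$ be uniform. Give limit buys probability $\frac12+\varepsilon$ and limit sells probability $\frac12-\varepsilon$. The book is a random walk on $\mathbb Z$. The probability that it closes with a bid tends to $\frac12$ if $\varepsilon=0$, and to $1$ if $\varepsilon>0$.

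(iv) Use only market orders and holds, with market sells at probability $\frac14$. Let $\frac14+y_t$ be the fraction of bots that choose a market buy in step $t$. Give this action probability $\frac14+\varepsilon$ in step~1. In step $t+1$ give it probability $\frac14+2y_t$, truncated to $[\frac18,\frac38]$. For $F=y_T$ and small $\varepsilon$, the law of large numbers gives $\lim_K\E F_K=2^{T-1}\varepsilon$.
\end{proof}

\section{Discussion and open problems}
\label{sec:discussion}

\paragraph{What the limit says about market simulation.} The limit separates two scales. Depth, volume and the distribution of inventories obey a law of large numbers within each step. The closing quote is a single draw from the equilibrium law $\kappa^w$ of the current window. Policies that read the quote carry this randomness back to the large scale. Tail probabilities estimated by PTMC can therefore have nontrivial limits, with no external shocks and no tuning of the population size.

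\paragraph{Open problems.} (1) \emph{Constants.} For a fixed order law, the bound of Theorem~\ref{thm:influence} is linear in $d$. The induction in Theorem~\ref{thm:fluid} loses much more, and we do not know whether that constant can be polynomial in $d$. (2) \emph{Long horizons.} By Proposition~\ref{prop:sharp}(iv), a budget uniform in $T$ needs a stability assumption on the policy. The ergodicity questions of \citet{ish_theory} remain open. (3) \emph{Faster traders.} Our bots choose their orders at the start of a step and are ranked uniformly. We do not treat ranks that depend on the persona, or orders priced from the quote at the instant of arrival. In the latter case Lemma~\ref{lem:motion} no longer applies, because the two books receive different orders.

\section{Conclusion}
\label{sec:conclusion}

\emph{PTMC has a large-population limit.} With random sequencing, market orders and a diffuse close, its estimand converges at the optimal rate $K^{-1/2}$. With fixed closing times, the only obstruction is a queue that runs out exactly at a close.

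\emph{The limit keeps the noise of the quotes.} With small ticks, the closing price stays random given all external inputs, and the bots are asymptotically independent only conditionally on the public history.

\emph{Input errors do not accumulate over bots.} With a diffuse close, errors in the policy and in the persona law have an effect that is bounded independently of $K$. All three conclusions come from the bound on how long one extra unit can affect the top of the book.

\appendix

\section{The closing quote at a fixed time}
\label{app:fixed}

Estimate \eqref{eq:local} controls the law of the top on average over time. To control it at one time, we use the holds in (A3). They make the number of effective orders fluctuate on the scale $\sqrt K$.

\begin{lemma}[Convergence away from depletion times]
\label{lem:fixed}
Assume (A1) and (A3), and fix $z$ and $t$. If $\tau_t$ is not a depletion time of $u\mapsto\phi_u(x_t)$, then the quantity $\epsilon_t(z)$ in \eqref{eq:eps} tends to zero.
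\end{lemma}

\begin{proof}
In this proof, constants may depend on $z$ and $T$, and $K$ is large. The time $\tau=\tau_t$ lies strictly inside a linear piece with a stable window $w=(l,r)$, and $\nu_t^z=\kappa^w$.

\emph{Step 1: removing holds.} By (A3), we may generate each action in two stages. First draw it from the kernel
\[
\tilde\pi(c,o)=\frac{\pi_t(c,o)-\delta\,\pi_t(c)\,\mathbf 1\{o=\text{hold}\}}{1-\delta}.
\]
Then, with probability $\delta$ and independently, replace the order by a hold. Let $X_j'$ now denote the book after the cancellations and the first $j$ of the first-stage orders, taken in uniformly random order. Given the past and the first-stage actions, the closing book has the law of $X_N'$. Here $N\sim\mathrm{Bin}(\lfloor K\tau\rfloor,1-\delta)$ is independent of everything else.

The first-stage orders have the admissible limiting law $\tilde\lambda=(\lambda_t-\delta\mathbf 1_{\text{hold}})/(1-\delta)$. Inserting holds is an independent change of time. So $\tilde\lambda$ has the same window equilibria as $\lambda_t$, and its velocities are those of $\lambda_t$ divided by $1-\delta$. Write $\tilde\phi$ and $\tilde\kappa$ for its fluid path and top laws. Put
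\[
n_0=\lfloor(1-\delta)K\tau-K^{2/3}\rfloor,\qquad n=\lceil3K^{2/3}\rceil .
\]
Standard binomial estimates give
\begin{equation}
\Prob\big(\tfrac12K^{2/3}\le N-n_0\le n\big)\to1,\qquad\max_j\Prob(N=j)\le C/\sqrt K .
\label{eq:binom}
\end{equation}

\emph{Step 2: restarting near the close.} Put $x'=X'_{n_0}$ and $x^*=\tilde\phi_{n_0}(Kx_t)$. Steps~1 and~2 of the proof of Theorem~\ref{thm:main} apply to the first-stage orders and give $\E|x'-x^*|\le C\sqrt K$.

We have $K-n_0-n\ge\delta K/2$. So in Lemma~\ref{lem:urn}(ii), the expected number of mismatches among the next $n$ orders is at most $Cn/\sqrt K\le CK^{1/6}$. Let $\mathcal H$ be the past up to rank $n_0$. Restart the comparison book from $x'$, and apply Theorems~\ref{thm:influence} and~\ref{thm:fluid} conditionally on $\mathcal H$, with $x=x'$. This gives
\begin{equation}
\sum_{j=0}^n\E\,\big|\Law(\tp X'_{n_0+j}\mid\mathcal H)-\tilde\kappa_j(x')\big|\le CK^{1/3}.
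\label{eq:restart}
\end{equation}

\emph{Step 3: the restarted path settles quickly.} The event $\{|x'-x^*|\le K^{3/5}\}$ has probability tending to one, and we work on it. Since $\tau$ is strictly inside its piece, $\tilde\kappa_u(x^*)=\kappa^w$ for $u\le n$. Corollary~\ref{cor:lip} gives
\[
\int_0^n|\tilde\kappa_u(x')-\kappa^w|\,du\le2HK^{3/5}.
\]
The integrand takes values in a finite set that does not depend on $K$. Hence $\tilde\kappa_{u_0}(x')=\kappa^w$ for some $u_0\le CK^{3/5}$.

From $u_0$ until the next depletion time, the velocity is $v^w/(1-\delta)$. It vanishes in the interior of $w$. Those of the levels $l,r$ that lie in $\{1,\dots,d\}$ hold a quantity of order $K$ throughout $[0,n]$, because they do so at $x^*$ and the speed is bounded. The levels beyond them do not move toward zero. So there is no depletion time in $(u_0,n]$. Therefore $\tilde\kappa_j(x')=\kappa^w$ for $\frac12K^{2/3}\le j\le n$.

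Finally, average over $N$. By \eqref{eq:binom}, \eqref{eq:restart} and Jensen's inequality,
\[
\epsilon_t(z)\le o(1)+CK^{-1/2}K^{1/3}\to0 .\qedhere
\]
\end{proof}

\end{document}
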